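\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tA}{\tilde{\mathcal{A}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}

\title{A Globally Exact Unconstrained Approach for Bilevel Optimization with Nonconvex Lower Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
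\maketitle

\begin{abstract}
Hu, Xiao, Liu and Toh showed that a bilevel problem with a strongly convex lower level has the same stationary points as an explicit unconstrained problem. For Clarke stationarity, they also required a regular upper-level objective. We remove both strong convexity and regularity. Our unconstrained objective is given in closed form in the original variables, contains no value function, and is continuously differentiable whenever the upper-level objective is. If the lower level satisfies the Polyak--\L{}ojasiewicz condition, or only a local error bound, then for an explicit finite penalty parameter the two problems have the same stationary points, local minimizers and global minimizers over the whole space. We further allow the lower level to have strict saddles and several manifolds of local minimizers. The global minimizers then still agree, and for smooth data so do the local minimizers and the second-order stationary points. The main device is a penalty term that multiplies a saturated gradient residual by the lower-level objective value. We prove that no pointwise formula can avoid using this value. As an application, we obtain a globally convergent single-loop subgradient method.
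\end{abstract}

\section{Introduction}
We study the bilevel optimization problem
\begin{equation}\tag{BLO}\label{BLO}
\begin{aligned}
\min_{x\in\R^n,\,y\in\R^p}\quad & f(x,y) &&\text{(upper level)}\\
\text{s.t.}\quad & y\in\Sol(x):=\{\text{local minimizers of } g(x,\cdot)\}. &&\text{(lower level)}
\end{aligned}
\end{equation}
If all local minimizers of $g(x,\cdot)$ are global, this is the usual optimistic bilevel problem. We write $G:=\nabla_y g$ and $H:=\nabla^2_{yy}g$, and denote the feasible region by $\M$. The following conditions are in force throughout.

\begin{assumpt}[Blanket assumptions]\label{A1}
There are constants $M_f,Q_g,\mu,r>0$ with $Q_g r\le \mu^2/6$ such that:
\begin{enumerate}
\item $f$ is locally Lipschitz continuous, and $f(x,\cdot)$ is $M_f$-Lipschitz continuous for each $x$.
\item $g$, $G$ and $H$ are continuously differentiable. If $\norm{G(x,y)}\le r$, then $H(x,\cdot)$ is $Q_g$-Lipschitz continuous on the ball of radius $2r/\mu$ around $y$.
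\item If $\norm{G(x,y)}\le r$ and $H(x,y)\succeq-\mu I$, then some $\bar y\in\Sol(x)$ satisfies $\mu\norm{y-\bar y}\le\norm{G(x,y)}$.
\item We are given a continuously differentiable function $\ell$ with $\ell(x)\le g(x,y)$ for all $(x,y)$.
\end{enumerate}
\end{assumpt}

Decreasing $r$ preserves all four conditions, so the inequality $Q_gr\le\mu^2/6$ is only a normalization. Condition 3 combines a local error bound \cite{LT} with the strict saddle property \cite{GHJY}. In condition 4 one can take $\ell=0$ for a nonnegative loss. The main special case is the Polyak--\L{}ojasiewicz condition
\begin{equation}\tag{PL}\label{PL}
\norm{G(x,y)}^2\ge 2\mu\,\big(g(x,y)-g^\star(x)\big)\quad\text{for all }(x,y),\qquad g^\star(x):=\inf_y g(x,y),
\end{equation}
which is implied by $\mu$-strong convexity. It yields conditions 3 and 4 with an explicit $\ell$. Remark \ref{Rexamples} verifies this and gives further examples.

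\subsection{Existing works}
The closest work is that of Hu, Xiao, Liu and Toh \cite{HXLT}, which builds on the constraint dissolving approach of \cite{XLT}. Assuming that $g(x,\cdot)$ is $\mu$-strongly convex, they consider
\begin{equation}\tag{CDB}\label{CDB}
\min_{x,y}\quad f\big(x,\,y-H^{-1}G\big)+\frac{\beta}{2}\norm{G}^2 .
\end{equation}
Their main result \cite[Theorem 3.8, Corollary 3.9, Theorem 3.12]{HXLT} states that for $\beta\ge 2M_fQ_g/\mu^3$ the stationary points of \eqref{CDB} and \eqref{BLO} agree on all of $\R^n\times\R^p$. This holds for conservative fields, and it holds for the Clarke subdifferential when $f$ is Clarke regular.

The same authors later treated nonconvex lower levels \cite{XHLT}. There the constraint is $G=0$, which admits lower-level saddles and maximizers, and it must satisfy the linear independence constraint qualification (LICQ). Their penalty function is used near the feasible region, and global convergence relies on a separate restoration phase.

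Under \eqref{PL}, the KKT conditions for the constraint $G=0$ are necessary for optimality \cite{XLC}. Shen, Xiao and Chen \cite{SXC} and Zheng, Li and Li \cite{ZLL} obtain exact penalties by adding a norm of $G$ to $f$. These functions are nonsmooth even for smooth data, and the statement on local minimizers in \cite[Theorem 1]{ZLL} assumes that $\norm{G(x,\cdot)}_1$ is convex. The penalty $f+\beta(g-g^\star)$, also studied in \cite{SXC}, contains the implicit function $g^\star$ and is in general inexact for every finite $\beta$. The square root of a gap function preserves local and global minimizers for strongly monotone lower levels \cite{Gap}. Dong, Yang, Yao and Zhang \cite{DYYZ} analyze a Newton-type method through a merit function built from the pseudoinverse of $H$. They require the nonzero singular values of $H$ to be bounded away from zero everywhere, which forces $g(x,\cdot)$ to be convex \cite[Lemma 1]{DYYZ}.

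Beyond \eqref{PL}, lower levels of Morse and Morse--Bott type are studied in \cite{AM,BLPV}, and a lower-level model based on second-order stationarity is proposed in \cite{ZYVBL}. We are not aware of an explicit reformulation that preserves differentiability and is exact over the whole space, even under \eqref{PL}.

\subsection{Motivation}
Without strong convexity, $H$ can be singular. Its rank can also jump near $\M$, so the pseudoinverse need not be continuous. This is a local difficulty, and truncating the small eigenvalues resolves it, as in Newton methods for nonisolated solutions \cite{Zeng}.

The global difficulty lies in the penalty term. Take $f(x,y)=x^2$ and $g(x,y)=y^2+3\sin^2y$, a standard function satisfying \eqref{PL} \cite{KNS}. Here $H=2+6\cos 2y$ changes sign periodically, so $|G|$ has infinitely many strict local minimizers in $y$ at which $G\neq0$. Consequently, for all $\beta,\nu>0$ and every mapping $\A$, the function $f(x,\A(x,y))+\beta|G|^\nu$ has infinitely many infeasible strict local minimizers.

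Under \eqref{PL}, the function $g$ itself has no infeasible stationary points, but it does not vanish on $\M$. Subtracting $g^\star$ would make the formula implicit. We instead \emph{multiply} a positive shift of $g$ by a factor that vanishes on $\M$ and equals one outside a tube around $\M$. Inside the tube, both factors decrease along the lower-level gradient flow, so their derivatives cannot cancel.

\subsection{Contributions}
Let $s:=\norm{G}$. We split the set $\{s<r\}$ into a tube and a saddle region,
\[
\Omega:=\{s<r,\ H\succeq-\mu I\},\qquad \N:=\{s<r,\ \lambda_{\min}(H)<-\mu\}.
\]
For a spectral decomposition $H=\sum_i\lambda_iu_iu_i^\top$, let $K:=\sum_{\lambda_i>\mu/2}\lambda_i^{-1}u_iu_i^\top$. Fix $\tau\in\{0,1\}$ and set
\[
\omega:=\begin{cases}(1-s^2/r^2)^3&\text{on }\Omega,\\ 0&\text{elsewhere,}\end{cases}
\qquad \alpha:=\Big(1-\frac{\tau s}{r}\Big)\omega,\qquad \A(x,y):=y-\alpha KG .
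\]
Our constraint dissolving problem for nonconvex lower levels is
\begin{equation}\tag{CDN}\label{CDN}
\min_{x\in\R^n,\,y\in\R^p}\quad h(x,y):=f\big(x,\A(x,y)\big)+\beta\,\big(1-\omega(x,y)\big)\Big(g(x,y)-\ell(x)+\frac{r^2}{\mu}\Big).
\end{equation}
Evaluating $h$ takes one evaluation each of $f$, $\ell$, $g$, $G$ and $H$, and at most one eigendecomposition. For $\beta\ge10M_f/r$ we prove the following.
\begin{itemize}
\item If $\N=\emptyset$, in particular under \eqref{PL}, then \eqref{BLO} and \eqref{CDN} have the same stationary points, local minimizers and global minimizers. Stationarity may be understood through conservative fields or, for $\tau=1$, through the Clarke subdifferential with no regularity of $f$ (Theorems \ref{TClarke}, \ref{Tcons} and \ref{Tmin}). Neither LICQ nor uniqueness of lower-level solutions is needed.
\item If $\N\ne\emptyset$, the global minimizers still agree, and all additional stationary points lie in $\N$. For smooth data and a second explicit lower bound on $\beta$, these points are strict saddles. The local minimizers and the second-order stationary points then agree as well (Theorems \ref{Tmin} and \ref{Tsecond}).
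\item Among pointwise formulas, the use of the value of $g$, the need for a lower bound on $g$, and the linear growth in $g-\ell$ are all unavoidable (Proposition \ref{Pnec}).
\end{itemize}
Every problem covered by the equivalence theorems of \cite{HXLT} falls under the first item. Section \ref{Salg} uses $h$ to prove convergence of a single-loop subgradient method under \eqref{PL}. The composition of $f$ with a Newton step, and the idea of testing stationarity in the direction $G$, are taken from \cite{HXLT}.

\section{Preliminaries}
\subsection{Basic notations}
We write $z=(x,y)$ and omit arguments when they are clear. Vectors carry the Euclidean norm and matrices the spectral norm. The Jacobian of a mapping $F$ is $DF$, and $B\in\R^{p\times n}$ is the Jacobian of $G$ in $x$, so that $DG=[B,\ H]$. A dot denotes the derivative in the direction of the lower-level gradient:
\[
\dot F(z):=DF(z)[(0,G(z))].
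\]
Thus $\dot g=s^2$ and $\dot G=HG$. We also set
\[
t:=\frac sr,\qquad \Pi:=I-KH,\qquad V:=g-\ell+\frac{r^2}{\mu},\qquad P:=(1-\omega)V,\qquad \tA(z):=(x,\A(z)).
\]
Then $h=f\circ\tA+\beta P$ and $V\ge r^2/\mu$. The matrix $\Pi$ is the orthogonal projector onto the eigenspaces of $H$ with eigenvalues at most $\mu/2$.

\subsection{Clarke subdifferential}
We denote the Clarke subdifferential by $\partial$. By Assumption \ref{A1}(1), every $d=(d_x,d_y)\in\partial f(z)$ satisfies $\norm{d_y}\le M_f$. Adding a $C^1$ function translates the Clarke subdifferential by its gradient. We use the following chain rule.

\begin{prop}[{\cite[Theorem 2.3.10]{Clarke}}]\label{Pchain}
If $F$ is $C^1$ and $f$ is locally Lipschitz, then $\partial(f\circ F)(z)\subseteq DF(z)^\top\partial f(F(z))$. Equality holds if $f$ is Clarke regular at $F(z)$. It also holds if $F$ maps every neighborhood of $z$ onto a neighborhood of $F(z)$.
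\end{prop}

\subsection{Conservative field}
We use the chain rule characterization of Bolte and Pauwels \cite{BP}.

\begin{defin}\label{Dcons}
Let $\D$ be a locally bounded set-valued mapping with closed graph and nonempty values. It is a conservative field for a locally Lipschitz function $\varphi$ if every absolutely continuous curve $\gamma$ satisfies, for almost every $\theta$,
\[
(\varphi\circ\gamma)'(\theta)=\inner{d,\gamma'(\theta)}\quad\text{for all }d\in\D(\gamma(\theta)).
\]
\end{defin}

\subsection{Additional assumption and stationarity}
The next assumption is needed only in Sections \ref{Scons} and \ref{Salg}.

\begin{assumpt}\label{A2}
The function $f$ has a convex-valued conservative field $\D_f$, and $\norm{d_y}\le M_f$ for all $z$ and all $d\in\D_f(z)$.
\end{assumpt}

\begin{defin}\label{Dstat}
A point $z\in\M$ is a first-order stationary point of \eqref{BLO} if there are $d\in\partial f(z)$ and $v\in\R^p$ such that
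\begin{equation}\label{KKT}
d_x=B(z)^\top v,\qquad d_y=H(z)v .
\end{equation}
It is a $\D_f$-stationary point if the same holds with $d\in\D_f(z)$. A point $z$ is a first-order stationary point of \eqref{CDN} if $0\in\partial h(z)$.
\end{defin}

For invertible $H$, eliminating $v$ gives the definitions of \cite{HXLT}. For smooth $f$, \eqref{KKT} is the KKT system of \cite{XLC}.

\begin{rmk}\label{Rexamples}
Suppose that conditions 1 and 2 of Assumption \ref{A1} hold, with $Q_gr\le\mu^2/6$.
\begin{enumerate}[label=(\alph*)]
\item Assume \eqref{PL}. Along the negative gradient flow of $g(x,\cdot)$, the quantity $\sqrt{g-g^\star}$ decreases at rate at least $\sqrt{\mu/2}\,\norm{G}$. Hence the trajectory from $y$ has length at most $\sqrt{2(g-g^\star)/\mu}\le s/\mu$. Its limit is stationary, and is therefore a global minimizer. This is the well-known error bound of condition 3; see \cite{KNS}. Condition 4 holds with
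\[
\ell(x)=g(x,0)-\frac{1}{2\mu}\norm{G(x,0)}^2 .
\]
\item Suppose the conclusion of condition 3 holds whenever $s\le r$, as it does under \eqref{PL}. At such points $H(x,y)\succeq H(x,\bar y)-(Q_gr/\mu)I\succeq-(\mu/6)I$. Hence $\N=\emptyset$.
\item Suppose all eigenvalues of $H$ have modulus at least $2\mu$ whenever $s\le r$, which is a uniform Morse condition. Then condition 3 holds. Indeed, $H\succeq-\mu I$ forces $H\succeq2\mu I$, which settles the case $s=0$. If $s>0$, then $H(x,\cdot)\succeq(11\mu/6)I$ on the ball of radius $s/\mu$ around $y$. So $\inner{G(x,w),w-y}>0$ for $w$ on its boundary, and $g(x,\cdot)$ attains its minimum over the ball at an interior point.
\item Saddles and nonisolated minimizers may occur together. Let $p\ge2$, let $c:\R^n\to\R^p$ be smooth, and put $\rho=\norm{y-c(x)}$ and $g=(\rho^2-1)^2/4$. Then $s=\rho|\rho^2-1|$ and $\lambda_{\min}(H)=\rho^2-1$. Conditions 2--4 hold with $\mu=1/2$, $\ell=0$ and small $r$. LICQ fails at every feasible point.
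\end{enumerate}
\end{rmk}

\section{Theoretical properties}
\subsection{Basic estimates}
The first lemma is known from the work of Rebjock and Boumal \cite{RB} on error bounds and the Morse--Bott property. We include a proof under our assumptions.

\begin{lem}\label{Lgap}
At every $(x,\bar y)\in\M$, each nonzero eigenvalue of $H$ is at least $\mu$.
\end{lem}
\begin{proof}
The matrix $\bar H:=H(x,\bar y)$ is positive semidefinite. Let $v$ be a unit eigenvector with eigenvalue $\lambda>0$, and let $y_\theta=\bar y+\theta v$. For small $\theta>0$, Assumption \ref{A1}(3) gives $w_\theta\in\Sol(x)$ with $\mu\norm{y_\theta-w_\theta}\le\lambda\theta+o(\theta)$. In particular $w_\theta-\bar y=O(\theta)$, so
\[
0=G(x,w_\theta)=\bar H(w_\theta-\bar y)+o(\theta).
\]
Taking the inner product with $v$ gives $\inner{v,w_\theta-\bar y}=o(\theta)$. Therefore $\norm{y_\theta-w_\theta}\ge\inner{v,y_\theta-w_\theta}=\theta+o(\theta)$, and $\lambda\ge\mu$ follows.
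\end{proof}

\begin{lem}\label{Ltube}
Suppose $s\le r$ and $H\succeq-\mu I$ at $z$. Then the spectrum of $H$ lies in $[-\mu t/6,\mu t/6]\cup[5\mu/6,\infty)$, and
\[
\norm{K}\le\frac{6}{5\mu},\qquad \norm{\Pi G}\le\frac{ts}{4},\qquad \inner{G,HG}\ge\frac34\mu s^2 .
\]
\end{lem}
\begin{proof}
Take $\bar y$ from Assumption \ref{A1}(3). Then $\norm{H-H(x,\bar y)}\le Q_gs/\mu\le\mu t/6$. Lemma \ref{Lgap} and Weyl's inequality locate the spectrum, which gives the bound on $K$.

Since $G(x,\bar y)=0$, Taylor's formula gives $G=H(y-\bar y)+e$ with $\norm{e}\le Q_gs^2/(2\mu^2)\le ts/12$. As $\norm{\Pi H}\le\mu t/6$, we obtain $\norm{\Pi G}\le ts/6+ts/12=ts/4$. Finally,
\[
\inner{G,HG}\ge\frac{5\mu}{6}\big(s^2-\norm{\Pi G}^2\big)-\frac\mu6\norm{\Pi G}^2\ge\Big(\frac56-\frac1{16}\Big)\mu s^2\ge\frac34\mu s^2 .\qedhere
\]
\end{proof}

Because of this spectral gap, the eigenvalue tests in the definition of $h$ cause no discontinuity.

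\begin{prop}\label{Psmooth}
The sets $\Omega$ and $\N$ are open, and $\M=\{z\in\Omega:G(z)=0\}=\{P=0\}$. The mappings $\A$ and $P$ are $C^1$ on $\R^n\times\R^p$, and they are $C^2$ if $\tau=0$ and $g$ is $C^4$. On $\Omega$, the mapping $K$ is $C^1$ and
\begin{equation}\label{EDK}
\norm{DK[u]}\le\frac{9}{\mu^2}\norm{DH[u]}\qquad\text{for all }u\in\R^n\times\R^p .
\end{equation}
\end{prop}
\begin{proof}
Near a point with $s>r$ or $\lambda_{\min}(H)<-\mu$, we have $\omega=\alpha=0$. At any other point Lemma \ref{Ltube} applies. On a neighborhood of such a point, $H\succ-(\mu/2)I$ and $\mu/2$ is not an eigenvalue of $H$. On this neighborhood $\Omega$ is described by $s<r$ alone, and
\begin{equation}\label{Elocal}
\omega=\max\Big\{1-\frac{s^2}{r^2},0\Big\}^3,\quad
\A=y-\omega K\Big(G-\frac{\tau}{r}\norm{G}G\Big),\quad
K=\frac1{2\pi i}\oint_{|\zeta|=\mu/2}\frac{(H-\zeta I)^{-1}}{\zeta}\,d\zeta .
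\end{equation}
The last identity holds because the corresponding scalar integral equals $1/\lambda$ for $|\lambda|>\mu/2$ and $0$ for $|\lambda|<\mu/2$. Since $v\mapsto\norm{v}v$ is $C^1$, the smoothness claims follow, and $\Omega$ is open. The set $\N$ is open by definition.

On $\Omega$ the contour has distance at least $\mu/3$ from the spectrum, so differentiating under the integral gives \eqref{EDK}. The description of $\M$ follows from Assumption \ref{A1}(3) and the necessary conditions $G=0$, $H\succeq0$ for a local minimizer.
\end{proof}

The next lemma is also of a known type; compare \cite{RB,AM,XLC}.

\begin{lem}\label{Lmanifold}
Let $z_0=(x_0,y_0)\in\M$. Then $\Pi(z_0)DG(z_0)=0$. Near $z_0$, the set $\M$ is a submanifold as smooth as $G$, with tangent space $\ker DG(z_0)$ at $z_0$. Moreover, there is a $C^1$ mapping $x\mapsto y(x)\in\Sol(x)$, defined near $x_0$, with $y(x_0)=y_0$.
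\end{lem}
\begin{proof}
By Lemma \ref{Lgap}, $\Pi_0:=\Pi(z_0)$ projects onto $\ker H(z_0)$. By Lemma \ref{Ltube}, for $z$ near $z_0$,
\[
\norm{\Pi_0G(z)}\le\big(t(z)/4+\norm{\Pi(z)-\Pi_0}\big)\norm{G(z)},
\]
and the factor in parentheses tends to zero as $z\to z_0$. Since $G(z)=O(\norm{z-z_0})$, this gives $\Pi_0DG(z_0)=0$. It also shows that near $z_0$ the equation $G=0$ is equivalent to $(I-\Pi_0)G=0$. The mapping $(I-\Pi_0)G$ takes values in $\operatorname{range}H(z_0)$. Its derivative in $y$ at $z_0$ is $H(z_0)$, which is invertible on that subspace. The implicit function theorem gives the remaining claims.
\end{proof}

All the equivalence results rest on the following estimate, which does not involve $f$.

\begin{prop}\label{Pkey}
At every $z\notin\N$, it holds that $\dot P\ge s^2$ and $\norm{\dot\A}\le 5\dot P/r$.
\end{prop}
\begin{proof}
If $s=0$, all three quantities vanish. If $s\ge r$, then $\omega$ and its gradient vanish at $z$, by the proof of Proposition \ref{Psmooth}. Hence $\dot P=s^2$ and $\norm{\dot\A}=s\le s^2/r$.

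It remains to treat $z\in\Omega$ with $0<t<1$. Put
\[
q:=(1-t^2)^2\,\frac{\inner{G,HG}}{\mu}.
\]
Lemma \ref{Ltube} gives $2q\ge\omega s^2$. From $\dot t=\inner{G,HG}/(rs)$ we get $\dot\omega=-6\mu q/r^2$. Since $V\ge r^2/\mu$,
\begin{equation}\label{EPdot}
\dot P=(1-\omega)s^2+\frac{6\mu V}{r^2}\,q\ \ge\ (1-\omega)s^2+6q\ \ge\ s^2+4q .
\end{equation}

Next write $\alpha=a(t)$, where $a(t)=(1-\tau t)(1-t^2)^3$. Then $-a'(t)=(1-t^2)^2b(t)$, with $b(t)=6t$ for $\tau=0$ and $b(t)=1+6t-7t^2$ for $\tau=1$. In both cases, on $[0,1]$,
\begin{equation}\label{Ea}
|a'(t)|\le6(1-t^2)^2,\qquad |a'(t)|\le3,\qquad 0\le 1-a(t)\le3t .
\end{equation}
Using $K\dot G=(I-\Pi)G$, we find
\[
\dot\A=(1-\alpha)G+\alpha\Pi G-\alpha\dot KG-\dot\alpha KG .
\]
By \eqref{Ea} and Lemma \ref{Ltube}, the first two terms have norms at most $3s^2/r$ and $s^2/(4r)$. By \eqref{EDK}, the third has norm at most $9Q_gs^2/\mu^2\le3s^2/(2r)$. For the fourth, $|\dot\alpha|\le6\mu q/(rs)$ and $\norm{KG}\le6s/(5\mu)$, so its norm is at most $36q/(5r)$. Thus $\norm{\dot\A}\le(5s^2+8q)/r$, which is at most $5\dot P/r$ by \eqref{EPdot}.
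\end{proof}

\subsection{Equivalence: Clarke subdifferential}
For $d=(d_x,d_y)$, define
\[
\xi(z,d):=D\tA(z)^\top d+\beta\nabla P(z),\qquad W(z)d:=\big(d_x-B^\top Kd_y,\ \Pi d_y\big).
\]
Proposition \ref{Pchain} gives
\begin{equation}\label{Echain}
\partial h(z)\subseteq\{\xi(z,d):d\in\partial f(\tA(z))\}.
\end{equation}

\begin{prop}\label{Pxi}
Suppose $\beta\ge10M_f/r$ and $\norm{d_y}\le M_f$.
\begin{enumerate}[label=(\alph*)]
\item If $z\notin\N$, then $\inner{\xi(z,d),(0,G)}\ge\beta s^2/2$.
\item If $z\in\M$, then $\tA(z)=z$ and $\xi(z,d)=W(z)d$. This vector is zero if and only if \eqref{KKT} holds for some $v$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) By Proposition \ref{Pkey},
\[
\inner{\xi(z,d),(0,G)}=\inner{d_y,\dot\A}+\beta\dot P\ge\Big(\beta-\frac{5M_f}{r}\Big)\dot P\ge\frac\beta2s^2 .
\]

(b) The nonnegative function $P$ vanishes at $z$, so $\nabla P(z)=0$. Since $G(z)=0$ and $\alpha(z)=1$, we have $\tA(z)=z$ and $D\A(z)=[0,\ I]-K\,DG=[-KB,\ \Pi]$. Hence $\xi(z,d)=W(z)d$. If this vector is zero, then $v=Kd_y$ solves \eqref{KKT}. Conversely, assume \eqref{KKT}. Lemma \ref{Lmanifold} gives $\Pi H=0$ and $\Pi B=0$. Therefore $\Pi d_y=0$ and $B^\top Kd_y=B^\top(I-\Pi)v=B^\top v=d_x$.
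\end{proof}

To remove Clarke regularity we need equality in \eqref{Echain} on $\M$, where $D\tA$ is in general singular. The damping factor $1-s/r$ serves this purpose.

\begin{lem}\label{Lopen}
Suppose $\tau=1$ and $z_0=(x_0,y_0)\in\M$. Then $\tA$ maps every neighborhood of $z_0$ onto a neighborhood of $z_0$.
\end{lem}
\begin{proof}
Let $U$ be an arbitrarily small closed ball centered at $y_0$ with $\{x_0\}\times U\subset\Omega$. For $y$ on the boundary of $U$ and $\theta\in[0,1]$, put $y_\theta=y-\theta\alpha KG$, with all quantities evaluated at $(x_0,y)$. We claim that $y_\theta\ne y_0$.

If $G=0$, then $y_\theta=y\ne y_0$. Otherwise Taylor's formula, Lemma \ref{Ltube} and the inequality $\alpha\le1-t$ give
\[
\inner{G(x_0,y_\theta),G}\ \ge\ s^2-\theta\alpha\inner{(I-\Pi)G,G}-\frac{Q_g}{2}\norm{KG}^2s\ \ge\ (1-\alpha)s^2-\frac3{25}ts^2\ >\ 0 .
\]
Since $G(x_0,y_0)=0$, the claim follows.

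By homotopy invariance, the mapping $y\mapsto\A(x_0,y)-y_0$ has Brouwer degree one on $U$ with respect to $0$. For $(x,w)$ close to $z_0$, the mapping $y\mapsto\A(x,y)-w$ is uniformly close to it on $U$. It therefore also has degree one, and so has a zero $y\in U$. This means that $\tA(x,y)=(x,w)$.
\end{proof}

\begin{theo}\label{TClarke}
Suppose $\beta\ge10M_f/r$. Then
\begin{equation}\label{Efeas}
\norm{G(z)}\le\frac2\beta\operatorname{dist}\big(0,\partial h(z)\big)\qquad\text{for all }z\notin\N ,
\end{equation}
and every first-order stationary point of \eqref{CDN} outside $\N$ is a first-order stationary point of \eqref{BLO}. Conversely, if $\tau=1$ or $f$ is Clarke regular, then every first-order stationary point of \eqref{BLO} is a first-order stationary point of \eqref{CDN}.
\end{theo}
\begin{proof}
Inequality \eqref{Efeas} follows from \eqref{Echain}, Proposition \ref{Pxi}(a) and the Cauchy--Schwarz inequality. If $z\notin\N$ and $0\in\partial h(z)$, then $G(z)=0$, so $z\in\Omega$ and hence $z\in\M$. Now \eqref{Echain} and Proposition \ref{Pxi}(b) give \eqref{KKT} for some $d\in\partial f(z)$.

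Conversely, let $z\in\M$ and $d\in\partial f(z)$ satisfy \eqref{KKT}. Then $\xi(z,d)=0$. By Proposition \ref{Pchain} and Lemma \ref{Lopen}, the inclusion \eqref{Echain} is an equality at $z$. Hence $0\in\partial h(z)$.
\end{proof}

Combining this theorem with Remark \ref{Rexamples}(a)--(b) gives the following.

\begin{coro}
Suppose \eqref{PL} holds, $\tau=1$ and $\beta\ge10M_f/r$. Then the first-order stationary points of \eqref{BLO} and \eqref{CDN} coincide, whether or not $f$ is Clarke regular.
\end{coro}

\begin{rmk}
For \eqref{CDB}, regularity cannot simply be dropped. Let $g=y^2/2$ and $f=x+|x+y|-|x-y|$. Then $0\in\partial f(0,0)$, so the origin is a first-order stationary point of \eqref{BLO}. The objective of \eqref{CDB} is $x+\beta y^2/2$, which has no stationary point.
\end{rmk}

\begin{rmk}
Under \eqref{PL} with a globally Lipschitz $H$, we may take $r=\mu^2/(6Q_g)$ and $\beta=60M_fQ_g/\mu^2$. If $\ell=g^\star$, then $\beta P=(3\beta/\mu)s^2+o(s^2)$ near $\M$. The coefficient of $s^2$ thus has the order $M_fQ_g/\mu^3$ found in \cite{HXLT}, with a larger numerical constant. A loose bound $\ell$ increases this coefficient but does not affect the threshold for $\beta$.
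\end{rmk}

\subsection{Equivalence: conservative field}\label{Scons}
Under Assumption \ref{A2}, define $\D_h(z):=\{\xi(z,d):d\in\D_f(\tA(z))\}$.

\begin{prop}\label{Pcons}
The mapping $\D_h$ is a convex-valued conservative field for $h$.
\end{prop}
\begin{proof}
Since $\tA$ and $P$ are $C^1$, the mapping $\D_h$ inherits local boundedness, a closed graph and nonempty convex values from $\D_f$. If $\gamma$ is absolutely continuous, so is $\tA\circ\gamma$ on compact intervals. Apply Definition \ref{Dcons} to $f$ along this curve and add $\beta(P\circ\gamma)'$. This gives, almost everywhere, $(h\circ\gamma)'=\inner{\xi(\gamma,d),\gamma'}$ for all $d\in\D_f(\tA(\gamma))$.
\end{proof}

\begin{theo}\label{Tcons}
Suppose Assumption \ref{A2} holds and $\beta\ge10M_f/r$. Then $z$ is a $\D_f$-stationary point of \eqref{BLO} if and only if $0\in\D_h(z)$ and $z\notin\N$.
\end{theo}
\begin{proof}
If $0\in\D_h(z)$ and $z\notin\N$, then Proposition \ref{Pxi}(a) gives $G(z)=0$, so $z\in\M$. The set $\M$ is disjoint from $\N$, and on $\M$ the two notions of stationarity agree by Proposition \ref{Pxi}(b).
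\end{proof}

\subsection{Equivalence: minimizers and second-order stationary points}
In this subsection $\beta\ge10M_f/r$. Put $\hat h:=f+\beta V$. On $\Omega$,
\[
h-\hat h\le M_f\alpha\norm{KG}-\beta\omega V\le\frac{\omega r}{\mu}\Big(\frac65M_f-\beta r\Big)\le0 .
\]
Therefore
\begin{equation}\label{Ehat}
h\le\hat h\ \text{ everywhere},\qquad h=\hat h\ \text{ outside }\Omega .
\end{equation}

\begin{lem}\label{Lflow}
For every $z=(x,y)\in\Omega$, there is $\bar y\in\Sol(x)$ such that
\[
\norm{y-\bar y}\le\frac{4s(z)}{3\mu},\qquad h(z)\ge f(x,\bar y)+\frac\beta2P(z).
\]
\end{lem}
\begin{proof}
Let $y(\theta)$ solve $y'=-G(x,y)$ with $y(0)=y$. While the trajectory is in $\Omega$, Lemma \ref{Ltube} gives $(s^2)'\le-\frac32\mu s^2$. Hence $s(x,y(\theta))\le s(z)e^{-3\mu\theta/4}$. The trajectory thus stays in $\{s\le s(z),\ H\succeq-\mu I\}$, a closed subset of the open set $\Omega$, and so never leaves $\Omega$. Its length is at most $4s(z)/(3\mu)$. It therefore exists for all $\theta\ge0$ and converges to a point $\bar y$ with $(x,\bar y)\in\M$.

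At the limit, $\A=\bar y$ and $P=0$. Integrating Proposition \ref{Pkey} along the trajectory gives $\norm{\A(z)-\bar y}\le5P(z)/r$. Hence $h(z)\ge f(x,\bar y)+(\beta-5M_f/r)P(z)$, which implies the claim.
\end{proof}

\begin{lem}\label{Lescape}
Let $z=(x,y)\in\N$. Let $v$ be a unit eigenvector for $\lambda_{\min}(H)$ with $\inner{G,v}\le0$, and put $y^+=y+(r/\mu)v$. Then
\[
g(x,y^+)\le g(z)-\frac{17r^2}{36\mu},\qquad h(x,y^+)\le h(z)-\frac{\beta r^2}{3\mu}.
\]
\end{lem}
\begin{proof}
Taylor's formula gives $g(x,y^+)-g(z)\le-r^2/(2\mu)+Q_gr^3/(6\mu^3)$. The first inequality follows because $Q_gr\le\mu^2/6$. By \eqref{Ehat},
\[
h(x,y^+)-h(z)\le\hat h(x,y^+)-\hat h(z)\le\frac{M_fr}{\mu}-\frac{17\beta r^2}{36\mu}\le\Big(\frac1{10}-\frac{17}{36}\Big)\frac{\beta r^2}{\mu}\le-\frac{\beta r^2}{3\mu}.\qedhere
\]
\end{proof}

\begin{theo}\label{Tmin}
Suppose $\beta\ge10M_f/r$.
\begin{enumerate}[label=(\alph*)]
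\item For every $x$, it holds that $\inf_yh(x,y)=\inf_{y\in\Sol(x)}f(x,y)$. Problems \eqref{BLO} and \eqref{CDN} have the same global minimizers.
\item The local minimizers of \eqref{BLO} are exactly the local minimizers of \eqref{CDN} outside $\N$.
\item Suppose that $\N=\emptyset$, or that each $f(x,\cdot)$ has an $L_f$-Lipschitz gradient and $\beta\ge2L_f/\mu$. Then \eqref{BLO} and \eqref{CDN} have the same local minimizers.
\end{enumerate}
\end{theo}
\begin{proof}
(a) Since $h=f$ on $\M$, it suffices to find, for each $z=(x,y)\notin\M$, a point $\bar y\in\Sol(x)$ with $f(x,\bar y)<h(z)$. For $z\in\Omega$, Lemma \ref{Lflow} provides one, because $P(z)>0$.

For $z\notin\Omega$ we use the finite-dimensional form of Ekeland's argument \cite{Ekeland}. Since $g(x,\cdot)$ is bounded below, the function $w\mapsto g(x,w)+\frac r4\norm{w-y}$ has a minimizer $\tilde y$. It satisfies
\[
g(x,\tilde y)\le g(z)-\frac r4\norm{\tilde y-y},\qquad g(x,w)\ge g(x,\tilde y)-\frac r4\norm{w-\tilde y}\quad\text{for all }w .
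\]
The second inequality gives $\norm{G(x,\tilde y)}\le r/4$. It also excludes $(x,\tilde y)\in\N$, by Lemma \ref{Lescape} and $17/36>1/4$. Hence $(x,\tilde y)\in\Omega$, and in particular $\tilde y\ne y$. The first inequality and \eqref{Ehat} give
\[
h(x,\tilde y)\le\hat h(x,\tilde y)\le\hat h(z)-\Big(\frac{\beta r}4-M_f\Big)\norm{\tilde y-y}<h(z).
\]
Applying Lemma \ref{Lflow} at $(x,\tilde y)$ yields the required $\bar y$.

(b) A local minimizer of $h$ outside $\N$ is Clarke stationary, so it lies in $\M$ by Theorem \ref{TClarke}. Since $h=f$ on $\M$, it is a local minimizer of \eqref{BLO}. Conversely, let $z_0\in\M\subset\Omega$ be a local minimizer of \eqref{BLO}. As $z\to z_0$, the feasible point $(x,\bar y)$ of Lemma \ref{Lflow} tends to $z_0$. Hence $h(z)\ge f(x,\bar y)\ge f(z_0)=h(z_0)$ for all $z$ near $z_0$.

(c) By (b), we only need to exclude local minimizers in $\N$ in the second case. On this open set $h=\hat h$. For $z\in\N$ and $v$ as in Lemma \ref{Lescape},
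\begin{equation}\label{Ecurv}
\limsup_{\theta\to0}\frac{h(x,y+\theta v)+h(x,y-\theta v)-2h(z)}{\theta^2}\le L_f-\beta\mu\le-\frac{\beta\mu}2 .
\end{equation}
So $z$ is not a local minimizer.
\end{proof}

For smooth data, we call a first-order stationary point $z$ of \eqref{BLO} second-order stationary if the Hessian of the restriction $f|_\M$ is positive semidefinite at $z$. For \eqref{CDN}, the term means that $\nabla h(z)=0$ and $\nabla^2h(z)\succeq0$.

\begin{theo}\label{Tsecond}
Suppose $f$ is $C^2$ with $\norm{\nabla^2_{yy}f}\le L_f$, $g$ is $C^4$, $\tau=0$ and $\beta\ge\max\{10M_f/r,\,2L_f/\mu\}$. Then $h$ is $C^2$, and \eqref{BLO} and \eqref{CDN} have the same second-order stationary points. Every infeasible stationary point of $h$ satisfies $\lambda_{\min}(\nabla^2h)\le-\beta\mu/2$.
\end{theo}
\begin{proof}
By Proposition \ref{Psmooth}, $h$ is $C^2$. By Theorem \ref{TClarke}, its infeasible stationary points lie in $\N$, where \eqref{Ecurv} gives the eigenvalue bound. Since $f$ is Clarke regular, the feasible stationary points of $h$ are exactly the first-order stationary points of \eqref{BLO}.

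Fix such a point $z$ and put
\[
E=\nabla^2h(z),\qquad T=\ker DG(z),\qquad Y=\{0\}\times\operatorname{range}H(z),\qquad \Lambda u=(0,DG(z)u).
\]
By Lemma \ref{Lmanifold}, $\Lambda$ maps into $Y$. Its kernel is $T$, and its restriction to $Y$ is symmetric positive definite. Hence $\R^n\times\R^p=T\oplus Y$. Apply Proposition \ref{Pxi}(a) at $z+\theta u$, divide by $\theta^2$ and let $\theta\to0$. This gives
\[
\inner{Eu,\Lambda u}\ge\frac\beta2\norm{\Lambda u}^2\qquad\text{for all }u .
\]
Take $u=cu_T+u_Y$ with $u_T\in T$, $u_Y\in Y$ and $c\in\R$ arbitrary. The right side does not depend on $c$, so $\inner{Eu_T,\Lambda u_Y}=0$. Since $\Lambda Y=Y$, the subspaces $T$ and $Y$ are orthogonal for the bilinear form $E$.

Let $u\in Y$ be an eigenvector of the compression of $E$ to $Y$, with eigenvalue $\lambda$. Then $\lambda\inner{u,\Lambda u}=\inner{Eu,\Lambda u}>0$, so $\lambda>0$. Thus $E$ is positive definite on $Y$. Finally, for a $C^2$ curve $\gamma$ in $\M$ with $\gamma(0)=z$,
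\[
(f\circ\gamma)''(0)=(h\circ\gamma)''(0)=\inner{E\gamma'(0),\gamma'(0)},
\]
because $\nabla h(z)=0$. So the form $E$ on $T$ is the Hessian of $f|_\M$. It follows that $E\succeq0$ exactly when that Hessian is positive semidefinite.
\end{proof}

\begin{rmk}
When the lower level has saddles, additional stationary points cannot be avoided in general. For $f=x^2$ and $g=(y^2-1)^2$, problem \eqref{BLO} has just two stationary points, the strict minimizers $(0,\pm1)$. By the finite-dimensional mountain pass theorem, every coercive $C^1$ function with two strict local minimizers has a third stationary point.

If $f$ is nonsmooth and $\N\ne\emptyset$, we do not exclude local minimizers of $h$ in $\N$. Such points can be recognized from $G$ and $H$, and one step of Lemma \ref{Lescape} decreases $h$ by a fixed amount.
\end{rmk}

\subsection{Necessity of the lower-level objective value}
Adding a constant to $g$ does not change \eqref{BLO}, so one might expect an exact formula that uses only derivatives of $g$. We show that no pointwise formula of this kind exists under \eqref{PL}, even for $p=1$, linear $f$, and data independent of $x$.

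Fix a $C^\infty$ function $\phi$ with $\phi(0)=0$ such that $1/3\le\phi'(y)/y\le2$ for $y\neq0$, $\phi'=1$ on $[1,2]$, and $\phi'(y)=y$ for $|y|\ge3$. Its second and third derivatives are bounded, its only minimizer is $0$, and $(\phi')^2\ge y^2/9\ge\phi/9$. So all shifts of $\phi$ satisfy \eqref{PL} with the same constant. By a pointwise formula we mean a pair
\[
\A_g(y)=y+F_1\big(g(y),g'(y),\dots,g^{(k)}(y)\big),\qquad P_g(y)=F_2\big(g(y),g'(y),\dots,g^{(k)}(y)\big),
\]
where $k$ and the real-valued functions $F_1,F_2$ are fixed.

\begin{prop}\label{Pnec}
Let $b\in\R$, let $m\ge1$ be an integer, and put $g_j=\phi+b+j$. Suppose that for each $g\in\{g_0,\dots,g_m\}$:
\begin{enumerate}[label=(\roman*)]
\item $\A_g$ and $P_g$ are $C^1$, $P_g\ge0$, and $\A_g(0)=P_g(0)=0$;
\item for every $c\in[-1,1]$, the function $c\A_g+P_g$ has no stationary point in $(0,\infty)$.
\end{enumerate}
Then $P_{g_m}(1)\ge m/2$.
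\end{prop}
\begin{proof}
Write $\A_j$ and $P_j$ for the functions associated with $g_j$. By (ii), $|P_j'|>|\A_j'|$ on $(0,\infty)$. So $P_j'$ has constant sign there, and this sign is positive by (i). Hence $P_j\pm\A_j$ are increasing and nonnegative on $[0,\infty)$.

The value and all derivatives of $g_{j+1}$ at $1$ equal those of $g_j$ at $2$. Therefore $P_{j+1}(1)=P_j(2)$ and $\A_{j+1}(1)=\A_j(2)-1$. It follows that
\[
(P_{j+1}-\A_{j+1})(1)=(P_j-\A_j)(2)+1\ge(P_j-\A_j)(1)+1 .
\]
By induction, $(P_m-\A_m)(1)\ge m$. Adding $(P_m+\A_m)(1)\ge0$ proves the claim.
\end{proof}

Taking $b=-m$ and letting $m\to\infty$ shows that no pointwise formula satisfies (i) and (ii) for all shifts of $\phi$. So a formula must use the value of $g$, and it can only be valid for shifts that are bounded below. For a fixed lower bound $b$, the penalty must grow at least linearly in $g^\star-b$. Our pair $(\A,\beta P)$ with $\ell\equiv b$ is a pointwise formula with $k=2$ that attains this order of growth.

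\section{Algorithmic Design}\label{Salg}
Elements of $\D_h$ involve third-order derivatives of $g$. Following the strategy of \cite[Section 4]{HXLT}, we replace $\D_h$ by a cheaper field along which $h$ still decreases. The result extends the single-loop approach of that paper from strong convexity to \eqref{PL}.

\subsection{A framework for subgradient-based methods}
We use the following special case of \cite[Theorem 3.2]{DDKL}.

\begin{prop}\label{Pframe}
Let $\D$ be locally bounded, with closed graph and nonempty convex values. Let $z_{k+1}=z_k-\eta_k(u_k+e_k)$ be a bounded sequence with $u_k\in\D(z_k)$, where
\begin{equation}\label{Esteps}
\eta_k>0,\qquad\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2<\infty,\qquad\sum_k\eta_ke_k\ \text{converges}.
\end{equation}
Let $\varphi$ be continuous and bounded below, and suppose $\{\varphi(z):0\in\D(z)\}$ has empty interior. Suppose that along every solution of $\gamma'\in-\D(\gamma)$ the function $\varphi$ is nonincreasing, and is nonconstant if $0\notin\D(\gamma(0))$. Then $\varphi(z_k)$ converges, and every limit point $z$ of $\{z_k\}$ satisfies $0\in\D(z)$.
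\end{prop}

\subsection{A single-loop subgradient method}
\begin{assumpt}\label{A3}
Condition \eqref{PL} and Assumption \ref{A2} hold. On $\R^n\times\R^p$, the gradient $\nabla g$ is $L_g$-Lipschitz continuous with $L_g\ge\mu$, and $H$ is $Q_g$-Lipschitz continuous.
\end{assumpt}

Set $\kappa=L_g/\mu$ and $\beta=10M_f/r$, and choose $\hat\beta\ge122\kappa^2\beta$. Define
\[
\hat\D(z):=\omega(z)W(z)\D_f(\tA(z))+\hat\beta\,(0,G(z)).
\]
By \eqref{Elocal}, $\omega W$ is continuous. So $\hat\D$ is locally bounded, with closed graph and nonempty convex values. Algorithm \ref{Alg} follows this field, with $e_k$ representing evaluation errors.

\begin{algorithm}[htbp]
\caption{Single-loop subgradient method for \eqref{BLO} under \eqref{PL}.}\label{Alg}
\begin{algorithmic}[1]
\Require Any initial point $z_0$ and stepsizes $\{\eta_k\}$.
\For{$k=0,1,2,\dots$}
\State Set $u_k=\hat\beta\,(0,G(z_k))$.
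\If{$\norm{G(z_k)}<r$}
\State Choose $d_k\in\D_f(\tA(z_k))$ and add $\omega(z_k)W(z_k)d_k$ to $u_k$.
\EndIf
\State Set $z_{k+1}=z_k-\eta_k(u_k+e_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm does not use $\ell$, so in the analysis we may define $h$ with $\ell=g^\star$. This choice is admissible. By Lemma \ref{Lmanifold}, locally $g^\star(x)=g(x,y(x))$. Hence $g^\star$ is $C^1$, and $\nabla g^\star(x)=\nabla_xg(x,\bar y)$ for every $\bar y\in\Sol(x)$.

\begin{prop}\label{Pdescent}
Suppose Assumption \ref{A3} holds. For every $z$ and every $u\in\hat\D(z)$, some $\xi\in\D_h(z)$ satisfies
\[
\inner{\xi,u}\ge\frac{\beta^2}{4\hat\beta^2}\norm{u}^2 .
\]
Moreover, $0\in\hat\D(z)$ if and only if $z$ is a $\D_f$-stationary point of \eqref{BLO}.
\end{prop}
\begin{proof}
Write $u=\omega w+\hat\beta(0,G)$, where $w=W(z)d$ and $d\in\D_f(\tA(z))$. Let $\xi=\xi(z,d)$. We first show that
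\begin{equation}\label{Eclose}
\norm{\xi-w}\le11\beta\kappa s\qquad\text{on }\Omega .
\end{equation}
For $s=0$ this is Proposition \ref{Pxi}(b). For $s>0$ and a unit vector $v\in\R^n\times\R^p$,
\[
D\A[v]-[-KB,\ \Pi]v=(1-\alpha)K\,DG[v]-\alpha\,DK[v]\,G-D\alpha[v]\,KG .
\]
By Lemma \ref{Ltube}, \eqref{EDK} and \eqref{Ea}, its norm is at most $(\frac{18}5\kappa+\frac32+\frac{18}5\kappa)t\le9\kappa t$.

Next, $\nabla P=(1-\omega)\nabla V-V\nabla\omega$. With $\bar y$ from Assumption \ref{A1}(3), we have $\norm{\nabla V}=\norm{\nabla g(x,y)-\nabla g(x,\bar y)}\le\kappa s$. Also $V\le3r^2/(2\mu)$ by \eqref{PL}, and $\norm{\nabla\omega}\le6L_gs/r^2$. Hence $\norm{\nabla P}\le10\kappa s$. Altogether $\norm{\xi-w}\le9M_f\kappa t+10\beta\kappa s$, which gives \eqref{Eclose}.

Recall that $\N=\emptyset$ and that $\omega=0$ outside $\Omega$. Proposition \ref{Pxi}(a), \eqref{Eclose} and Young's inequality give, at every $z$,
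\begin{equation}\label{Edescent}
\begin{aligned}
\inner{\xi,u}&\ge\omega\big(\norm{w}^2-11\beta\kappa s\norm{w}\big)+\frac{\beta\hat\beta}2s^2\\
&\ge\frac\omega2\norm{w}^2+\frac\beta2\big(\hat\beta-121\kappa^2\beta\big)s^2\ \ge\ \frac\omega2\norm{w}^2+\frac{\beta^2}2s^2 .
\end{aligned}
\end{equation}
The first claim follows from $\norm{u}^2\le2\omega\norm{w}^2+2\hat\beta^2s^2$ and $\beta\le\hat\beta$.

If $u=0$, then \eqref{Edescent} gives $s=0$, so $z\in\M$. On $\M$ we have $\hat\D=\D_h$, and the second claim follows from Theorem \ref{Tcons}.
\end{proof}

As in \cite{HXLT}, the convergence theorem assumes bounded iterates and a weak Sard condition.

\begin{theo}
Suppose Assumption \ref{A3} and \eqref{Esteps} hold, and $f$ is bounded below on $\M$. Suppose the iterates of Algorithm \ref{Alg} are bounded, and the values of $f$ at the $\D_f$-stationary points of \eqref{BLO} form a set with empty interior. Then every limit point of $\{z_k\}$ is a $\D_f$-stationary point of \eqref{BLO}, and $h(z_k)$ converges.
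\end{theo}
\begin{proof}
We apply Proposition \ref{Pframe} with $\D=\hat\D$ and $\varphi=h$. By Theorem \ref{Tmin}(a), $h$ is bounded below. By Proposition \ref{Pdescent}, the zeros of $\hat\D$ are the $\D_f$-stationary points of \eqref{BLO}. At these points $h=f$, so the corresponding values of $h$ form a set with empty interior.

Along a solution of $\gamma'\in-\hat\D(\gamma)$, Propositions \ref{Pcons} and \ref{Pdescent} give
\[
(h\circ\gamma)'\le-\frac{\beta^2}{4\hat\beta^2}\norm{\gamma'}^2\qquad\text{almost everywhere}.
\]
So $h\circ\gamma$ is nonincreasing. If it is constant, then $\gamma$ is constant, and hence $0\in\hat\D(\gamma(0))$. All hypotheses of Proposition \ref{Pframe} are verified.
\end{proof}

\section{Conclusion}
The global equivalence between a bilevel problem and an explicit unconstrained problem, proved in \cite{HXLT} for strongly convex lower levels, extends to lower levels that satisfy a local error bound. It also holds without Clarke regularity of the upper-level objective. For smooth data, the equivalence of local minimizers and second-order stationary points persists when the lower level has strict saddles. The extension requires a new penalty term, and any pointwise choice of that term must involve the value of $g$.

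Two questions remain open here. Our formula uses an eigendecomposition of $H$ and bounds on the problem constants, and we do not know whether exactness can be kept with inexact linear algebra and adaptive parameters. We also do not know whether, under Assumption \ref{A1} alone, a similar formula can exclude infeasible local minimizers when $f$ is nonsmooth and the lower level has saddles.

\end{document}
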